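# Delay Spectra in Postdictively Complete and Consistent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner of computable functions is *postdictively complete* if its conjectures reproduce the data seen so far, and *postdictively consistent* if they never contradict these data. Case and Kötzing let either requirement take effect, for each datum, only after a countdown in a graph has ended. They showed that a pre-order, *countdown reducibility*, tells when one computable graph permits more learning than another.

We fix the class of functions instead, and ask which computable graphs suffice for learning it. We call this set of graphs the *delay spectrum* of the class, and we determine all possible spectra for each of the five types of learner of Case and Kötzing. For four types, the spectra are exactly the *filters* of countdown reducibility. For total postdictively complete learners, they are exactly the upward closed sets that are closed under *voting by quorum systems*. For the class of all functions learned by a given machine, the only further restriction is that the spectrum be $\Sigma^0_4$.

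Two sharp thresholds follow. Every class learnable with delay $G$ has an optimal delay iff $G$ is reducible to $\omega$. A constructive ordinal $\alpha$ is the exact delay of some machine's class, independently of the notation used, iff $\alpha<\omega^3$.

## 1 Introduction

In Ex-learning, a machine reads $g(0),g(1),\ldots$ and outputs programs, and it succeeds if it settles on a program for $g$. Requiring each conjecture to agree with the available data reduces learning power [Bār74, BB75, Wie76]. Akama and Zeugmann [AZ08] exempted the $\delta$ most recent data from this requirement and obtained a strict hierarchy in $\delta$.

Case and Kötzing [CK08] replaced $\delta$ by a *countdown graph*, that is, a graph with no computable infinite path. For each datum the learner traces a path, and it must account for the datum once the path ends. They distinguish complete (**Pcp**) from consistent (**Pcs**) learners. They also distinguish arbitrary learners, total learners (prefix $\mathcal R$), and learners meeting the requirement on all inputs (prefix $\mathcal T$). For computable graphs this gives five different types. For each type, everything learnable with delay $G$ is learnable with delay $H$ iff $G\le_{CD}H$, which means that $G$-paths can be translated online into $H$-paths [CK08, Theorem 4.14, Corollary 4.16].

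That result compares criteria. In the present paper we ask: *which delays suffice for one given class?* With constant delays the answer is a single number, if any delay suffices. With graphs it is a set, the *delay spectrum* of the class. The results of [CK08] show that each cone $\{H\mid G\le_{CD}H\}$ is a spectrum. They do not tell whether a class must have a best delay, or whether learners using different delays can be merged into one that improves on all of them. To our knowledge these questions have not been considered.

Section 2 gives the definitions. Section 3 contains our main result, Theorem 3.1, which describes all spectra. For four of the five types, two learners can be merged into one that accounts for a datum as soon as *either* of them has to, and this is the only law: the spectra are exactly the filters.

The type $\mathcal R\mathbf{Pcp}$ behaves differently. A total learner cannot wait for two competing programs to halt in order to see which one is right. As a result, *two* learners cannot in general be merged with any gain. *Three* can, by majority vote. We show that voting is all that can be done.

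The theorem also has an exact effective version, for classes of the form "everything that $h$ learns". All lower bounds come from one construction, Theorem 3.3, which prescribes the five spectra of a class simultaneously. For computable graphs, the separations and characterizations in Section 4 of [CK08] are its instances with empty or principal filters.

Section 4 concerns optimal delays. We show that $\le_{CD}$ is dense above $\omega$. This gives a speed-up theorem in the spirit of Blum [Blu67]: already with delay $\omega+1$, there is a learnable class for which every sufficient delay can be strictly improved. We then turn to ordinal notations. The power of ordinal mind change counters [FS93] is known to depend on the notation system [Amb95, AFS99], and the ordinal hierarchy of [CK08, Corollary 4.17] is stated within one system. We obtain, for every $\alpha$, a class that needs exactly delay $\alpha$ in *all* computably related systems. For constructive $\alpha$, it can be chosen as the full class of a machine iff $\alpha<\omega^3$.

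Several ingredients are borrowed. Coding countdowns and runtime bounds into the data, and extracting a reduction from a stalled diagonalization, come from the proof of [CK08, Theorem 4.14]. Forcing a consistent hypothesis to diverge by two conflicting extensions is as in the proof of [CK08, Theorem 4.7]; see also [Ful88]. Amalgamating programs is standard [CS83], and quorum systems come from distributed computing [GB85]. Our density theorem is analogous to that of Cenzer and Hinman [CH03] for Medvedev degrees of $\Pi^0_1$ classes. We treat only computable graphs.

## 2 Mathematical Preliminaries

We follow [Rog67] for computability theory. $\mathcal P$ and $\mathcal R$ are the sets of partial and total computable functions. $\varphi_e$ is the function computed by program $e$, and $W_e$ is its domain. $W_{e,s}$ is the finite part of $W_e$ enumerated in $s$ steps.

For a finite sequence $\sigma$, we write $\#\sigma$ for its length, $\sigma[i]$ for its initial segment of length $i$, and $\mathrm{last}(\sigma)$ for its last entry. Concatenation is $\diamond$. We fix a computable function $\mathrm{tab}$ such that $\mathrm{tab}(\sigma)$ is a program for $\sigma\diamond0^\infty$ and depends only on that function. We also fix a 1-1 computable function $\mathrm{pad}$ with $\varphi_{\mathrm{pad}(e,n)}=\varphi_e$.

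### 2.1 Countdown Graphs

A *graph* is a set $G\subseteq\mathbb N$ with a binary relation $\to$. It is *computable* if both are decidable. A *$G$-path* is a nonempty finite sequence of vertices, each related to the next. A *countdown graph* is a graph with no computable infinite path; in particular it has no cycle. $\mathcal G_{\rm comp}$ is the set of computable countdown graphs.

For a function $k$ on sequences, let
$$\hat k(\tau)=k(\tau[1]),\ldots,k(\tau[\#\tau]).$$
We write $G\le_{CD}H$ iff, for some $k\in\mathcal R$, $\hat k$ maps $G$-paths to $H$-paths [CK08, Definition 4.8, Proposition 4.9]. For computable $G$ it suffices to define $k$ on $G$-paths. If $G\le_{CD}H$ and $H$ is a countdown graph, then so is $G$.

The product $G\times H$ has pairs as vertices, and an edge requires an edge in both coordinates. The empty product is a single vertex with a loop. $G\oplus H$ is the disjoint union. In $\mathcal G_{\rm comp}$, these operations give the greatest lower bound and the least upper bound.

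As a graph, $\omega$ is $(\mathbb N,>)$, and $\delta\in\mathbb N$ is its subgraph on $\{0,\ldots,\delta-1\}$.

**Lemma 2.1.** *Let $G$ be a computable graph.*

*(a) $G\le_{CD}\omega$ iff from each vertex one can compute a bound on the lengths of the paths starting there.*

*(b) Either $\omega\le_{CD}G$, or $G\equiv_{CD}\delta$ for some $\delta\in\mathbb N$.*

*Proof.* For (a), count down from the bound. Conversely, the first output of a reduction, plus one, is a bound.

For (b), suppose $G$ has arbitrarily long paths. Then an $\omega$-path starting at $m$ can be translated along a $G$-path of length $m+1$, found by search. Otherwise let $\delta$ be the greatest length of a $G$-path, or $0$ if $G$ is empty. □

Let $\Gamma_\ell$ be the graph whose vertices are the pairs $(\tau,s)$ with $\tau$ a nonempty sequence coded in $W_{\ell,s}$. Its edges are those of the form $(\tau,s)\to(\tau\diamond v,s')$ with $v\in\mathbb N$. The $\Gamma_\ell$ are uniformly computable.

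If $W_\ell$ is the set of paths of a computable graph $G$, then $\Gamma_\ell\equiv_{CD}G$. For one direction take last entries, and for the other wait for paths to be enumerated. So from a decision procedure for $G$ we can compute the index of an equivalent $\Gamma_\ell$.

We call a $\equiv_{CD}$-closed set $\mathcal F\subseteq\mathcal G_{\rm comp}$ a $\Sigma^0_4$ set iff $\{\ell\mid\Gamma_\ell\in\mathcal F\}$ is $\Sigma^0_4$. Note that "$\Gamma_\ell\le_{CD}\Gamma_m$" is $\Sigma^0_3$, and "$\Gamma_\ell$ is a countdown graph" is $\Pi^0_3$.

### 2.2 Delayed Postdiction and Spectra

A *learner* is a partial computable $M=\langle h,f\rangle$. On input $\sigma$ it outputs a hypothesis $h(\sigma)$ and a *multicount* $f(\sigma)$, which is a sequence of length $\#\sigma$. (In [CK08] a malformed multicount ends all countdowns. Replacing it by zeros only helps the learner, so we assume this has been done.)

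$M$, or $h$, *Ex-learns* $g\in\mathcal R$ iff it is defined on all $g[n]$ and $h(g[n])$ converges to a program for $g$. $\mathbf{Ex}(h)$ is the set of all such $g$.

Let $M$ be defined on all initial segments of $\sigma$, and let $G$ be a graph. Following [CK08, (16), (17)], a position $n<\#\sigma$ is *due* at $\sigma$, with respect to $G$, iff
$$\mathrm{row}(n,f,\sigma)=f(\sigma[n+1])(n),\ldots,f(\sigma)(n)$$
is not a $G$-path. We call $M$

- *complete at $\sigma$* iff $\varphi_{h(\sigma)}(n){\downarrow}=\sigma(n)$ for all due $n$;
- *consistent at $\sigma$* iff there is no due $n$ with $\varphi_{h(\sigma)}(n){\downarrow}\ne\sigma(n)$.

A class $\mathcal S\subseteq\mathcal R$ is in $\mathbf{Pcp}_G\mathbf{Ex}$ iff some $M$ Ex-learns each member of $\mathcal S$ and is complete at all its initial segments. $\mathbf{Pcs}_G\mathbf{Ex}$ is defined likewise with consistency. The prefix $\mathcal R$ requires $M$ to be total. The prefix $\mathcal T$ requires $M$ to be total and to meet its requirement at every $\sigma$.

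For computable $G$ the two $\mathcal T$-criteria coincide [CK08, (32)]. This leaves five *types*, partially ordered by
$$\mathcal T\mathbf{Pcp}\prec\mathcal R\mathbf{Pcp}\prec\mathcal R\mathbf{Pcs}\prec\mathbf{Pcs},\qquad \mathcal R\mathbf{Pcp}\prec\mathbf{Pcp}\prec\mathbf{Pcs}.$$
Those containing **Pcp** are *completeness types*. The other two are *consistency types*.

**Definition 2.2.** The *$X$-spectrum* of $\mathcal S\subseteq\mathcal R$, for a type $X$, is
$$\mathrm{Spec}_X(\mathcal S)=\{G\in\mathcal G_{\rm comp}\mid\mathcal S\in X_G\mathbf{Ex}\}.$$

Clearly $Y\preceq X$ implies $\mathrm{Spec}_Y(\mathcal S)\subseteq\mathrm{Spec}_X(\mathcal S)$. Spectra are closed upward under $\le_{CD}$, since a learner can apply a reduction to each row.

### 2.3 Filters and Quorum Systems

Let $B$ be finite and let $\mathbf G=(G_j)_{j\in B}$ be computable graphs. A *joint countdown* over $B$ is a nonempty finite sequence $\tau$ of elements of $\mathbb N^B$. We write $\tau_j$ for its $j$-th coordinate sequence and put
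$$\mathrm{dead}(\tau)=\{j\in B\mid\tau_j\text{ is not a }G_j\text{-path}\}.$$

A *quorum system* on $B$ is a nonempty family $Q$ of subsets of $B$, closed under supersets, in which any two members (possibly equal) intersect. The next graph describes running all countdowns in parallel until a quorum of them has ended.

**Definition 2.3.** The vertices of $Q[\mathbf G]$ are the pairs $(v,Z)$ with $v\in\mathbb N^B$, $Z\subseteq B$, $Z\notin Q$, and $v(j)\in G_j$ for all $j\in B\setminus Z$. There is an edge $(v,Z)\to(v',Z')$ iff $Z\subseteq Z'$ and $v(j)\to v'(j)$ for all $j\in B\setminus Z'$.

Directly from the definition,
$$\mathrm{dead}(\tau)\notin Q\ \Rightarrow\ \big(\tau(i),\mathrm{dead}(\tau[i+1])\big)_{i<\#\tau}\text{ is a }Q[\mathbf G]\text{-path};\tag{1}$$
$$(v_i,Z_i)_{i\le m}\text{ is a }Q[\mathbf G]\text{-path}\ \Rightarrow\ \mathrm{dead}(v_0,\ldots,v_m)\notin Q.\tag{2}$$

Along an infinite path of $Q[\mathbf G]$, the sets $Z$ stabilize at a proper subset of $B$, and any coordinate outside that subset is an infinite path. Hence $Q[\mathbf G]\in\mathcal G_{\rm comp}$ whenever all $G_j\in\mathcal G_{\rm comp}$.

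**Definition 2.4.** Let $\mathcal F\subseteq\mathcal G_{\rm comp}$ be upward closed, possibly empty. $\mathcal F$ is a *filter* iff it is closed under $\times$. It is *quorum-closed* iff $Q[\mathbf G]\in\mathcal F$ for every finite family $\mathbf G$ from $\mathcal F$ and every quorum system $Q$ on its index set.

Since $\emptyset\notin Q$, (1) gives $\prod_jG_j\le_{CD}Q[\mathbf G]$. So every filter is quorum-closed.

## 3 Characterization Results

**Theorem 3.1.** *Let $X$ be a type and $\mathcal F\subseteq\mathcal G_{\rm comp}$.*

*(a) If $X\ne\mathcal R\mathbf{Pcp}$, then $\mathcal F$ is an $X$-spectrum iff $\mathcal F$ is a filter.*

*(b) $\mathcal F$ is an $\mathcal R\mathbf{Pcp}$-spectrum iff $\mathcal F$ is quorum-closed.*

*(c) $\mathcal F=\mathrm{Spec}_X(\mathbf{Ex}(h))$ for some $h\in\mathcal P$ iff $\mathcal F$ is an $X$-spectrum and is $\Sigma^0_4$. In that case $h$ can be chosen total.*

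Section 3.1 proves that the conditions are necessary, and Section 3.2 that they are sufficient.

### 3.1 Combining Learners

**Proposition 3.2.** *For $X\neq\mathcal R\mathbf{Pcp}$, every $X$-spectrum is a filter. Every $\mathcal R\mathbf{Pcp}$-spectrum is quorum-closed. All spectra of a class $\mathbf{Ex}(h)$ are $\Sigma^0_4$.*

*Proof.* Let $\langle h_j,f_j\rangle$ witness $\mathcal S\in X_{G_j}\mathbf{Ex}$ for $j=0,1$. Pair the two multicounts entrywise. A position is then due with respect to $G_0\times G_1$ iff it is due for one of the given learners.

If $X$ is a consistency type, output a program for the intersection of the partial functions $\varphi_{h_0(\sigma)}$ and $\varphi_{h_1(\sigma)}$. It contradicts a datum only if both given hypotheses do.

If $X$ is $\mathbf{Pcp}$ or $\mathcal T\mathbf{Pcp}$, let $p$ be a program that runs $h_0(\sigma)$ and $h_1(\sigma)$ in parallel and returns the first answer. Evaluate $p$ at all due positions. This terminates whenever both learners are complete at $\sigma$. Output $p$ if all answers agree with $\sigma$, and $\mathrm{tab}(\sigma)$ otherwise.

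In both cases the combined program depends only on the two given programs. So the new learner converges correctly whenever both given learners do.

Now let total learners $\langle h_j,f_j\rangle$, $j\in B$, witness $\mathcal S\in\mathcal R\mathbf{Pcp}_{G_j}\mathbf{Ex}$, and let $Q$ be a quorum system on $B$. Combine their rows as in (1). If a position is due with respect to $Q[\mathbf G]$, then it is due for all learners in some $Z\in Q$.

Output a program that, on input $n$, searches for $Z\in Q$ and $y$ such that $\varphi_{h_j(\sigma)}(n){\downarrow}=y$ for all $j\in Z$, and returns $y$. At most one $y$ qualifies, because quorums intersect. So this total learner is complete wherever all given learners are, and it converges correctly whenever they all do.

For the last assertion, observe that $h$ Ex-learns $\varphi_e$ iff the following hold.

- $\varphi_e$ is total and $h$ is defined on its initial segments.
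- The hypothesis changes only finitely often.
- For all $m,x$, either the hypothesis changes after step $m$, or $\varphi_{h(\varphi_e[m])}(x){\downarrow}=\varphi_e(x)$.

This is a conjunction of $\Sigma^0_2$ and $\Pi^0_2$ conditions. Totality of a learner is $\Pi^0_2$. So are completeness and consistency with respect to $\Gamma_\ell$, along $\varphi_e$ or everywhere. Quantifying over $e$, the statement "$M$ witnesses $\mathbf{Ex}(h)\in X_{\Gamma_\ell}\mathbf{Ex}$" is $\Pi^0_3$. Hence the spectrum is $\Sigma^0_4$. □

### 3.2 Prescribing the Spectra

**Theorem 3.3.** *Let a set $\mathcal F_X\subseteq\mathcal G_{\rm comp}$ be given for each type $X$, such that*

*(i) $Y\preceq X$ implies $\mathcal F_Y\subseteq\mathcal F_X$;*

*(ii) $\mathcal F_{\mathcal R\mathbf{Pcp}}$ is quorum-closed, and the other four sets are filters;*

*(iii) $G\times K\in\mathcal F_{\mathcal R\mathbf{Pcp}}$ whenever $G\in\mathcal F_{\mathcal T\mathbf{Pcp}}$ and $K\in\mathcal F_{\mathcal R\mathbf{Pcp}}$.*

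*Then there is an Ex-learnable class $\mathcal S$ with $\mathrm{Spec}_X(\mathcal S)=\mathcal F_X$ for all $X$. Furthermore, if all five sets are $\Sigma^0_4$, we can take $\mathcal S=\mathbf{Ex}(h)$ for some $h\in\mathcal R$.*

*Proof.* We diagonalize against each potential learner while respecting finitely many of the prescribed graphs. The diagonalization respects a graph by writing paths of that graph into the data. Each prescribed graph will be respected by all but finitely many of the diagonal functions in $\mathcal S$.

*Coding.* Read each $j\in\mathbb N$ as a triple $(Y_j,\ell_j,a_j)$ consisting of a type and two numbers, and put $G_j=\Gamma_{\ell_j}$. Choose $P\subseteq\mathbb N$ such that, for all $Y$ and $\ell$,
$$\Gamma_\ell\in\mathcal F_Y\iff\exists j\in P:\ (Y_j,\ell_j)=(Y,\ell).\tag{3}$$
Choose a predicate $V$ such that, for all $i$ and all finite sets $D$,
$$P\cap\{0,\ldots,i\}\subseteq D\iff\exists b:\ V(i,D,b).\tag{4}$$
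If all five sets are $\Sigma^0_4$, we take $P$ to be $\Pi^0_3$, using $a_j$ for the outer existential witness. The left side of (4) is then $\Sigma^0_3$, and we take $V$ to be $\Pi^0_2$.

Read each $i\in\mathbb N$ as a *requirement* $(X,M,H)$, consisting of a type, a learner $M=\langle h,f\rangle$, and a graph $H$ among the $\Gamma_\ell$. Read each $t>0$ as a *label* $(i,D_t,b)$, with $D_t$ finite. For a label $t$ with requirement $(X,M,H)$, put
$$J_t=\{j\in D_t\mid Y_j\preceq X\},\qquad B_t=\{j\in J_t\mid Y_j=X=\mathcal R\mathbf{Pcp}\},\qquad A_t=J_t\setminus B_t.$$

Let $p_0,p_1,\ldots$ be the odd primes. For $r\in\mathbb N$ and a joint countdown $\tau$ over $J_t$, let $[r,\tau]$ be the sequence of length $\#\tau$ whose $m$-th entry is
$$2^r\prod_{j\in J_t}p_j^{\tau_j(m)}.$$
This sequence determines $r$ and $\tau$, and we put $\mathrm{dead}([r,\tau])=\mathrm{dead}(\tau)$.

*The process of a label $t$.* The process writes sequences $\sigma_0\subset\sigma_1\subset\cdots$, starting with the one-element sequence $\sigma_0=t$. Stage $s$ begins once $\sigma_s$ is written. Let $r_s$ be the number of steps the process has used up to that moment.

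An *$s$-block* is a sequence $[r,\tau]$ with $r\ge r_s$ and $\mathrm{dead}(\tau)\subseteq B_t$. Let $\rho$ be an $s$-block such that $M$ is defined on all initial segments of $\sigma_s\diamond\rho$. We call $\rho$

- *changing* iff $h(\sigma_s\diamond\rho)\ne h(\sigma_s)$;
- *committing* iff it is not changing and position $\#\sigma_s$ is due for $M$ at $\sigma_s\diamond\rho$, with respect to $H$.

A *clash* is a pair $(\rho,\rho')$ of committing $s$-blocks with
$$\rho(0)\ne\rho'(0)\quad\text{and}\quad\mathrm{dead}(\rho)\cap\mathrm{dead}(\rho')=\emptyset.$$

In stage $s$ the process dovetails a search for a changing block or a clash, and acts on the first one found.

- On a changing block $\rho$, it writes $\sigma_{s+1}=\sigma_s\diamond\rho$.
- On a clash $(\rho,\rho')$, it writes $\sigma_{s+1}=\sigma_s\diamond\rho$ if $X$ is a consistency type, and halts if $X$ is a completeness type.

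The process is effective in $t$; it uses neither $P$ nor $V$. Let $g_t=\bigcup_s\sigma_s$, and let $e_t$ be a program for $g_t$ computed from $t$. The function $g_t$ is finite or total, and never takes the value $0$.

*The class.* The *probes* of $t$ are certain sequences $\sigma_s\diamond\rho$, where stage $s$ is reached and $\rho$ is an $s$-block. They depend on $X$ as follows.

| $X$ | $\sigma_s\diamond\rho$ is a probe |
|---|---|
| $\mathcal T\mathbf{Pcp}$ | never |
| $\mathcal R\mathbf{Pcp}$, $\mathcal R\mathbf{Pcs}$ | iff stage $s$ acts on a clash containing $\rho$ |
| $\mathbf{Pcp}$ | iff stage $s+1$ is never reached |
| $\mathbf{Pcs}$ | always |

Call $t=(i,D_t,b)$ *good* iff $V(i,D_t,b)$ holds and $g_t$ is total. Let $C$ contain the least good label of each requirement that has one. Define
$$\mathcal S=\{g_t\mid t\in C\}\ \cup\ \{\eta\diamond0^\infty\mid\eta\text{ is a probe of some label}\}.$$
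To Ex-learn $\mathcal S$, output $e_{\sigma(0)}$ until a $0$ appears, and $\mathrm{tab}(\sigma)$ from then on.

**Claim 1.** For all $j\in P$, $G_j\in\mathrm{Spec}_{Y_j}(\mathcal S)$.

*Proof.* We describe a learner. On nonempty input $\sigma$, every entry of its multicount is the exponent of $p_j$ in $\mathrm{last}(\sigma)$, or $0$ if $\mathrm{last}(\sigma)=0$.

Nonempty contiguous pieces of paths are paths. So if $j\in J_t$ and $\rho$ is an $s$-block of $t$ with $j\notin\mathrm{dead}(\rho)$, then
$$\sigma\subseteq\sigma_s\diamond\rho\ \Rightarrow\ \text{all positions due at }\sigma\text{ are below }\#\sigma_s.\tag{5}$$

If $\sigma$ is empty or contains a $0$, the hypothesis is $\mathrm{tab}(\sigma)$. This is complete, and it converges correctly on each $\eta\diamond0^\infty$. Otherwise let $t=\sigma(0)$, and let $X$ be the type in its requirement. It remains to handle $g_t$, if $t\in C$, and the initial segments of the probes of $t$.

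*Case 1: $j\notin D_t$.* The set $E=\{t'\in C\mid j\notin D_{t'}\}$ is finite, since by (4) its members have requirements $i<j$. Output $e_t$ if $t\in E$ and $\sigma\subseteq g_t$, and $\mathrm{tab}(\sigma)$ otherwise. This is always defined and complete, and it learns $g_t$ for $t\in E$.

*Case 2: $j\in A_t$.* Run the process of $t$ for $\mathrm{last}(\sigma)$ steps. Output $e_t$ if the part of $g_t$ written by then is defined, and agrees with $\sigma$, at all due positions. Otherwise output $\mathrm{tab}(\sigma)$. This is always defined and complete.

If $\sigma_s\subset\sigma\subseteq\sigma_{s+1}$, then $\mathrm{last}(\sigma)\ge2^{r_s}>r_s$, so the simulation reaches $\sigma_s$. By (5) the output is $e_t$. Thus $g_t$ is learned if it is total.

*Case 3: $j\in B_t$.* Output a program, depending only on $t$ and $j$, that follows $g_t$ with one addition. If the process halts in stage $s$ on a clash $(\rho,\rho')$, the program extends its function to
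$$\sigma_s\diamond\rho\ \text{ if } j\in\mathrm{dead}(\rho),\qquad \sigma_s\diamond\rho'\ \text{ otherwise.}$$
This program computes $g_t$ if $g_t$ is total. If the process halts, the program is correct on all of one probe. The block of the other probe does not have $j$ in its dead set, because the two dead sets are disjoint. By (5), the learner is complete along that probe too.

*Case 4: $j\in D_t\setminus J_t$, and either $X=\mathcal T\mathbf{Pcp}$, or $X$ is a completeness type and $Y_j$ is a consistency type.* Output $e_t$, which is correct for $g_t$. Under the first alternative there are no probes. Under the second, every probe extends $g_t$, so $e_t$ contradicts none of them.

*Case 5: otherwise.* Then $X\in\{\mathcal R\mathbf{Pcp},\mathcal R\mathbf{Pcs}\}$ and $Y_j\in\{\mathbf{Pcp},\mathbf{Pcs}\}$. Run the process until it writes an extension of $\sigma$, writes a sequence incompatible with $\sigma$, or halts. Output $e_t$ in the first event and $\mathrm{tab}(\sigma)$ in the others. Any output is complete, and a total $g_t$ is learned.

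The simulation also ends on initial segments of probes. For $X=\mathcal R\mathbf{Pcp}$, a process with probes halts. For $X=\mathcal R\mathbf{Pcs}$, an initial segment of a probe from stage $s$ is either contained in $\sigma_{s+1}$ or incompatible with it.

Only Case 5 can diverge, and there $Y_j$ permits partial learners. If $Y_j=\mathcal T\mathbf{Pcp}$, only Cases 1 and 2 occur, so the learner is complete on all inputs. □ (for Claim 1)

**Claim 2.** Let $t$ be a label with $D_t\subseteq P$ and requirement $(X,M,H)$, where $H$ is a countdown graph. Suppose that the search of some stage $s$ never ends, although $M$ is defined on all initial segments of $\sigma_s\diamond\rho$ for all $s$-blocks $\rho$. Then $H\in\mathcal F_X$.

*Proof.* For $r\ge r_s$ let
$$Q_r=\{Z\subseteq B_t\mid \mathrm{dead}(\tau)\subseteq Z\text{ for some committing }s\text{-block }[r,\tau]\}.$$
There are only finitely many possible values, so choose $r\ne r'$ with $Q_r=Q_{r'}=:Q$. Blocks $[r,\tau]$ and $[r',\tau']$ have different first entries, and there is no clash. Hence any two members of $Q$ intersect. Thus $Q$ is empty or a quorum system on $B_t$.

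Consider the joint countdowns $\tau$ over $J_t$ with $\mathrm{dead}(\tau)\subseteq B_t$ and $\mathrm{dead}(\tau)\notin Q$. They form a decidable set, closed under nonempty initial segments. On this set define
$$k(\tau)=f(\sigma_s\diamond[r,\tau])(\#\sigma_s).$$
For such $\tau$, the block $[r,\tau]$ is neither changing nor committing. Therefore
$$\hat k(\tau)=\mathrm{row}(\#\sigma_s,f,\sigma_s\diamond[r,\tau])\ \text{ is an }H\text{-path}.\tag{6}$$
Let $K=\prod_{j\in A_t}G_j$.

Suppose $Q=\emptyset$. Filling the coordinates in $B_t$ with zeros, (6) gives $K\le_{CD}H$. In particular $A_t\ne\emptyset$, as $H$ is a countdown graph. If $X\ne\mathcal R\mathbf{Pcp}$, all factors of $K$ lie in the filter $\mathcal F_X$, by (3) and (i). If $X=\mathcal R\mathbf{Pcp}$, they lie in the filter $\mathcal F_{\mathcal T\mathbf{Pcp}}\subseteq\mathcal F_X$. Either way $H\in\mathcal F_X$.

Suppose $Q\ne\emptyset$. Then $B_t\neq\emptyset$, so $X=\mathcal R\mathbf{Pcp}$. By (2) and (6),
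$$K\times Q[(G_j)_{j\in B_t}]\le_{CD}H.$$
The second factor is in $\mathcal F_X$ by (3) and (ii). The first is the empty product or lies in $\mathcal F_{\mathcal T\mathbf{Pcp}}$. By (iii), $H\in\mathcal F_X$. □ (for Claim 2)

**Claim 3.** For all $X$, $\mathrm{Spec}_X(\mathcal S)\subseteq\mathcal F_X$.

*Proof.* Suppose $M=\langle h,f\rangle$ witnesses $H\in\mathrm{Spec}_X(\mathcal S)$, where $H\notin\mathcal F_X$. We may assume that $H$ is some $\Gamma_\ell$. Let $i$ be the requirement $(X,M,H)$. For every label with this requirement,
$$\text{stage }s\text{ acts on a clash}\ \Rightarrow\ X\text{ is a consistency type and }\varphi_{h(\sigma_s)}(\#\sigma_s){\uparrow}.\tag{7}$$
Indeed, let the clash be $(\rho,\rho')$. Either $X=\mathcal T\mathbf{Pcp}$, or both $\sigma_s\diamond\rho$ and $\sigma_s\diamond\rho'$ are probes. So $M$ meets its postdiction requirement at both sequences. At both, it outputs $h(\sigma_s)$ and position $\#\sigma_s$ is due. The data at that position differ, and (7) follows.

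By (4), there is a label $t=(i,P\cap\{0,\ldots,i\},b)$ satisfying $V$. By (7), its process never halts.

Suppose the search of some stage $s$ never ends. Either $X$ requires $M$ to be total, or $\sigma_s\diamond\rho$ is a probe for every $s$-block $\rho$. In both cases Claim 2 applies and gives $H\in\mathcal F_X$, a contradiction.

So $g_t$ is total and $t$ is good. Hence $C$ contains a label $t'$ with requirement $i$, and $M$ Ex-learns $g_{t'}$. In the process of $t'$, for all large $s$, $h(\sigma_{s+1})=h(\sigma_s)$ is a program for a total function. Such a stage must act on a clash, contradicting (7). □ (for Claim 3)

By (3) and Claims 1 and 3, the spectra of $\mathcal S$ are as prescribed.

**Claim 4.** If $V$ is $\Pi^0_2$, then $\mathcal S=\mathbf{Ex}(h^*)$ for some $h^*\in\mathcal R$.

*Proof.* Being a good label is $\Pi^0_2$, and being a probe is $\Sigma^0_2$. So there are $w,w'\in\mathcal R$ such that $t$ is good iff $W_{w(t)}$ is infinite, and $\eta$ is a probe iff $W_{w'(\eta)}$ is finite.

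Let $e'_t$ be a program that, on input $x$, waits until $W_{w(t)}$ has more than $x$ elements and then computes $g_t(x)$. It is total iff $t$ is good.

Put $h^*(\emptyset)=0$. If $\sigma$ is nonempty, contains no $0$, and starts with $t$, let
$$h^*(\sigma)=\mathrm{pad}\Big(e'_t,\ \sum_{t'}\mathrm{card}\,W_{w(t'),\#\sigma}\Big),$$
where $t'$ ranges over the labels below $t$ with the same requirement. Then $h^*$ learns a function $g$ without zeros iff $g(0)\in C$ and $g=g_{g(0)}$.

If $\sigma$ contains a $0$, let $\eta$ be the part before the first $0$, and let
$$h^*(\sigma)=\mathrm{pad}\big(\mathrm{tab}(\eta),\ \mathrm{card}\,W_{w'(\eta),\#\sigma}\big).$$
Then $h^*$ learns a function $g$ extending $\eta\diamond0$ iff $\eta$ is a probe and $g=\eta\diamond0^\infty$. □ (for Claim 4) □ (for Theorem)

*Proof of Theorem 3.1.* Necessity is Proposition 3.2. For sufficiency, apply Theorem 3.3. Given a filter $\mathcal F$, let all five sets be $\mathcal F$. Given a quorum-closed $\mathcal F$, let $\mathcal F_{\mathcal T\mathbf{Pcp}}=\emptyset$ and $\mathcal F_{\mathcal R\mathbf{Pcp}}=\mathcal F$, and let the other three sets be $\mathcal G_{\rm comp}$. In either case all five sets are $\Sigma^0_4$ if $\mathcal F$ is. □

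Condition (iii) holds automatically if $\mathcal F_{\mathcal T\mathbf{Pcp}}$ is empty or equals $\mathcal F_{\mathcal R\mathbf{Pcp}}$. So if either of these two types is left out, (i) and (ii) characterize the possible *joint* spectra of the remaining four. We do not claim that (iii) is necessary when all five are prescribed.

The next corollary extends the comparison theorem of [CK08], for computable graphs, from one criterion to intersections of criteria.

**Corollary 3.4.** *Let $\mathbf G=(G_j)_{j\in B}$ be a nonempty finite family in $\mathcal G_{\rm comp}$, and let $H\in\mathcal G_{\rm comp}$. The inclusion*
$$\bigcap_{j\in B}X_{G_j}\mathbf{Ex}\subseteq X_H\mathbf{Ex}$$
*holds*

*(a) for $X\ne\mathcal R\mathbf{Pcp}$, iff $\prod_jG_j\le_{CD}H$;*

*(b) for $X=\mathcal R\mathbf{Pcp}$, iff $Q[\mathbf G]\le_{CD}H$ for some quorum system $Q$ on $B$;*

*(c) for $X=\mathcal R\mathbf{Pcp}$ and $B=\{0,1\}$, iff $G_0\le_{CD}H$ or $G_1\le_{CD}H$.*

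*Proof.* Sufficiency follows from Proposition 3.2. For necessity in (a), apply Theorem 3.1 to the filter of graphs above the product.

For (b), let $\mathcal F$ consist of the members of $\mathcal G_{\rm comp}$ above some $Q[\mathbf G]$. Taking $Q=\{Z\subseteq B\mid j\in Z\}$ shows $G_j\in\mathcal F$. By Theorem 3.1, it suffices to show that $\mathcal F$ is quorum-closed.

Let $Q_m[\mathbf G]\le_{CD}K_m$ for $m\in B'$, and let $Q'$ be a quorum system on $B'$. Then
$$Q''=\big\{Z\subseteq B\ \big|\ \{m\in B'\mid Z\in Q_m\}\in Q'\big\}$$
is a quorum system, since any two of its members lie in a common $Q_m$.

By (1), there are $k_m\in\mathcal R$ such that $\hat k_m(\tau)$ is a $K_m$-path whenever $\mathrm{dead}(\tau)\notin Q_m$. If $\mathrm{dead}(\tau)\notin Q''$, the sequences $\hat k_m(\tau)$ form a joint countdown over $B'$ whose dead set is not in $Q'$. By (1) and (2), $Q''[\mathbf G]\le_{CD}Q'[(K_m)_{m\in B'}]$, as required.

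For (c), all members of a quorum system $Q$ on $\{0,1\}$ share some element $j$. Then $G_j\le_{CD}Q[\mathbf G]$. □

## 4 Results on Optimal Delays

### 4.1 Density and Speed-Up

For two graphs, let $K\vee K'$ be $Q[K,K']$, where the only quorum is the full index set. A countdown in it lasts until both component countdowns have ended. In particular $K,K'\le_{CD}K\vee K'$. Given $K_0,K_1,K_2$, we write $K_c^*$ for the $\vee$ of the two graphs with indices other than $c$.

**Lemma 4.1.** *Let $F,G\in\mathcal G_{\rm comp}$, with $\omega\le_{CD}F$ and $G\not\le_{CD}F$. From decision procedures for $F$ and $G$ one can effectively find computable graphs $K_0,K_1,K_2\le_{CD}G$ such that $K_c\not\le_{CD}F\oplus K_c^*$ for each $c$.*

*Proof.* We use a finite injury argument. List the requirements $q=(c,e)$ in order of priority, where $q$ says that $\varphi_e$ does not witness $K_c\le_{CD}F\oplus K_c^*$.

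A *component* of $K_c$ is a pair $z=(q,m)$ with $q=(c,e)$ for some $e$. At the start of stage $s$ it has a *size* $d(z,s)$, which is initially $0$ and never decreases. The vertices of $K_c$ are the triples $(z,v,s)$ with $z$ a component of $K_c$, $v\in G$, and $v<d(z,s)$. The edges are $(z,v,s)\to(z,v',s')$ for $v\to v'$ in $G$.

Thus $K_c$ is computable, and projecting to $v$ gives $K_c\le_{CD}G$. The *lift* $\pi^z$ of a $G$-path $\pi$ replaces each $v$ by $(z,v,s)$, with $s$ least such that $v<d(z,s)$.

At stage $s$, requirement $q=(c,e)$ works on $z=(q,m)$, where $m$ counts the earlier actions of higher-priority requirements. It is *ready* iff, for every $G$-path $\pi$ with all vertices below $d(z,s)$:

- $\hat\varphi_e(\pi^z)$ is computed within $s$ steps; and
- the result is a path of $F\oplus K_c^*$, when the graphs $K_{c'}$ are restricted to vertices with third entry at most $s$.

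There are only finitely many such $\pi$, since $G$ has no cycle. So readiness is decidable. Among the first $s$ requirements, the ready one of highest priority, if any, *acts*: it increases the size of its component by one.

**Claim.** Each requirement acts only finitely often.

*Proof.* Otherwise let $q=(c,e)$ be the first requirement that acts infinitely often. It eventually works on one fixed component $z$, whose size tends to infinity. Then $\pi\mapsto\varphi_e(\pi^z)$ witnesses $G\le_{CD}F\oplus K_c^*$.

The sizes of all components of higher-priority requirements are bounded by one constant. A component $(q',m)$ of a lower-priority requirement cannot grow after $q$ has acted $m+1$ times, so its final size can be computed. The components of $q$ itself do not occur in $K_c^*$.

A path within a component is no longer than the final size of that component. Every path of $K_c^*$ has a coordinate that is such a path. So Lemma 2.1(a) gives $K_c^*\le_{CD}\omega\le_{CD}F$. Hence $G\le_{CD}F$, a contradiction. □ (for Claim)

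By the claim, the component and size used by $(c,e)$ are eventually constant. If $\varphi_e$ witnessed $K_c\le_{CD}F\oplus K_c^*$, then $(c,e)$ would be ready at all large stages and would act again. □

**Theorem 4.2.** *Up to $\equiv_{CD}$, the order $(\mathcal G_{\rm comp},\le_{CD})$ begins with $0<1<2<\cdots<\omega$. All other elements lie above $\omega$, and from $\omega$ on the order is dense.*

*Proof.* The initial part is given by Lemma 2.1(b). Let $\omega\le_{CD}F<_{CD}G$, and take $K_0,K_1,K_2$ from Lemma 4.1. Then $F\le_{CD}F\oplus K_0\le_{CD}G$.

The first reduction is strict because $K_0\not\le_{CD}F$. If the second were not strict, we would have
$$K_1\le_{CD}G\le_{CD}F\oplus K_0\le_{CD}F\oplus K_1^*,$$
contrary to the lemma. □

**Theorem 4.3.** *Let $G\in\mathcal G_{\rm comp}$.*

*(a) If $G\le_{CD}\omega$, then every spectrum containing $G$ has a least element.*

*(b) If $G\not\le_{CD}\omega$, then there is $h\in\mathcal R$ such that the five spectra of $\mathbf{Ex}(h)$ coincide, contain $G$, and have no minimal element.*

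*Proof of (a).* The spectrum contains $\omega$. By Lemma 2.1(b), the first of $0,1,2,\ldots,\omega$ that it contains is a least element. □ (for (a))

*Proof of (b).* Let $G^0=G$. Given $G^n\not\le_{CD}\omega$, apply Lemma 4.1 to $\omega$ and $G^n$, and let $G^{n+1}=K_0$. Then $G^{n+1}\not\le_{CD}\omega$. Also $G^{n+1}<_{CD}G^n$, because $K_1$ reduces to $G^n$ but not to $K_0$.

The sequence is uniformly computable. Hence
$$\{H\in\mathcal G_{\rm comp}\mid\exists n:\ G^n\le_{CD}H\}$$
is a $\Sigma^0_4$ filter that contains $G$ and has no minimal element. Apply Theorem 3.3. □ (for (b))

Lemma 4.1 also shows that quorum-closure is strictly weaker than being a filter, and strictly stronger than upward closure.

**Example 4.4.** Take $K_0,K_1,K_2$ from Lemma 4.1, with $F=\omega$ and any $G\not\le_{CD}\omega$.

(a) $K_0$ and $K_1$ are incomparable. By the proof of Corollary 3.4, the graphs above one of them form an $\mathcal R\mathbf{Pcp}$-spectrum. It has two inequivalent minimal elements, which is impossible for the other four types.

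(b) Let $H=Q[K_0,K_1,K_2]$, where the quorums are the sets with at least two elements. Dropping coordinate $c$ gives $H\le_{CD}K_c^*$, so no $K_c$ reduces to $H$. By Corollary 3.4, $\mathcal R\mathbf{Pcp}$-learnability with each of the three delays $K_c$ implies $\mathcal R\mathbf{Pcp}$-learnability with delay $H$, but no two of them suffice.

### 4.2 Dependence on Ordinal Notations

We use systems of ordinal notations as in [Rog67, §11.7] and [CK08, §2.1]. Such a system $\mathcal N$ assigns ordinals $\nu(u)$, forming an initial segment, to its notations $u$. One can effectively recognize notations for zero, successors and limits, take predecessors, and find fundamental sequences. $\mathcal N$ is *computably related* if comparison of notations is decidable. A notation $u$ then also stands for the computable graph of all notations for smaller ordinals, with edges pointing downward.

**Definition 4.5.** A class $\mathcal S$ has *exact delay $\alpha$* for a type $X$ iff, for every computably related system $\mathcal N$ and every $u\in\mathcal N$,
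$$\mathcal S\in X_u\mathbf{Ex}\iff\nu(u)\ge\alpha.$$

The *rank* of a vertex $v$ is $\infty$ if an infinite path starts at $v$, and otherwise $\sup\{\mathrm{rk}(w)+1\mid v\to w\}$. The rank of a graph is $\sup_v(\mathrm{rk}(v)+1)$. The graph $u$ has rank $\nu(u)$.

By transfinite induction, a vertex $(v,w)$ of a product has rank $\min(\mathrm{rk}(v),\mathrm{rk}(w))$. Likewise, a reduction $k$ satisfies $\mathrm{rk}(k(\tau))\ge\mathrm{rk}(\mathrm{last}(\tau))$ for all paths $\tau$; compare [CK08, Example 4.12(a)]. Hence
$$\mathrm{rk}(G\times H)=\min(\mathrm{rk}(G),\mathrm{rk}(H)),\qquad G\le_{CD}H\Rightarrow\mathrm{rk}(G)\le\mathrm{rk}(H).\tag{8}$$

**Corollary 4.6.** *Let $\alpha$ be an ordinal or $\infty$. There is a class all of whose spectra equal $\{G\in\mathcal G_{\rm comp}\mid\mathrm{rk}(G)\ge\alpha\}$. In particular, every ordinal is the exact delay of some class. Moreover, some class is learnable with delay $G\in\mathcal G_{\rm comp}$ iff $G$ has an infinite path.*

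*Proof.* By (8) the set is a filter, so Theorem 3.3 applies. □

For the class of a single machine there is a sharp limit.

**Theorem 4.7.** *Let $X$ be a type and $\alpha$ a constructive ordinal. Some class $\mathbf{Ex}(h)$, $h\in\mathcal P$, has exact delay $\alpha$ for $X$ iff $\alpha<\omega^3$.*

*Proof.* Write $\alpha=\omega\cdot\beta+c$ with $c\in\mathbb N$. For a linear order $L$, let $\omega\cdot L+c$ be obtained by replacing each point with a copy of $\omega$ and adding $c$ points on top. We regard it as a graph with edges pointing downward.

"⇐": Here $\beta=\omega\cdot a+b$ with $a,b\in\mathbb N$. Call a computable linear order *large* iff it has points $x_1<\cdots<x_{a+b}$ such that, for $1\le m\le a$, infinitely many points lie above $x_m$ and, if $m<a+b$, below $x_{m+1}$.

A well-order is large iff its type is at least $\beta$. So $\omega\cdot L+c$ has rank at least $\alpha$ for every large $L$; its rank is $\infty$ if $L$ is not well-ordered. The statement that a given program decides a large linear order is $\Sigma^0_3$.

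Let $\mathcal F$ consist of the members of $\mathcal G_{\rm comp}$ lying above a nonempty finite product of graphs $\omega\cdot L+c$ with $L$ large. This is a $\Sigma^0_4$ filter, and by (8) its members have rank at least $\alpha$. By Theorem 3.1(c), it remains to show that $u\in\mathcal F$ whenever $\nu(u)\ge\alpha$.

In the system of $u$, let $L$ consist of the numerically least notations for the ordinals $\omega\cdot\xi$ with $\xi<\beta$. Given a notation for $\omega\cdot\beta$, this set is decidable. It has order type $\beta$, so it is large.

Notations for successors can be found by search, using predecessors and comparison. So we can computably map the $m$-th point of the copy belonging to $v\in L$ to a notation for $\nu(v)+m$. Map the top $c$ points to fixed notations for $\omega\cdot\beta+m$, $m<c$. This shows $\omega\cdot L+c\le_{CD}u$.

"⇒": Suppose $\alpha\ge\omega^3$, and let $\mathcal S$ have exact delay $\alpha$. We show that $\mathrm{Spec}_X(\mathcal S)$ is $\Pi^0_4$-hard, by a coding of the kind familiar from [AK90]. By Proposition 3.2, $\mathcal S$ is then not of the form $\mathbf{Ex}(h)$.

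Let $\omega^\gamma$ be the largest power of $\omega$ that is at most $\beta$, and write $\beta=\omega^\gamma+\beta'$. Then $\gamma\ge2$. By Cantor normal form,
$$\xi<\omega^\gamma\ \Rightarrow\ \xi+\beta'<\beta.\tag{9}$$

Fix a computable well-order $L'$ of type $\beta'$, and a computable well-order $U$ of $\mathbb N$ of type $\omega^\gamma$. Let $U_m$ be the least initial segment of $U$ containing $0,\ldots,m$. The types of the $U_m$ are nondecreasing, are below $\omega^\gamma$, and have supremum $\omega^\gamma$.

Let $I$ be a $\Pi^0_4$ set. By the normal form of Kreisel, Shoenfield and Wang [KSW60] (see [Rog67, §14.8]), there is a computable $d$ such that
$$x\in I\iff W_{d(x,m)}\text{ is infinite for infinitely many }m.$$
Let $L_x$ be the ordered sum, over $m\in\mathbb N$, of the suborders
$$\{w\in U_m\mid W_{d(x,m)}\text{ has more than }w\text{ elements}\}.$$
Tagging each point with the step at which it first appears makes the $L_x$ uniformly computable well-orders.

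If $x\in I$, then $L_x$ contains copies of $U_m$ for infinitely many $m$, so its type is at least $\omega^\gamma$. If $x\notin I$, almost all summands are finite. The type of $L_x$ is then at most $\xi+\omega$ for some $\xi<\omega^\gamma$, and this is below $\omega^\gamma$ because $\gamma\ge2$.

Let $O_x=\omega\cdot(L_x+L')+c$. By (9), its type is at least $\alpha$ iff $x\in I$.

Adding a top point $u_x$ turns $O_x$ into a computably related system. Indeed, given finitely many constants, zero, successors and predecessors can be read off the construction, and fundamental sequences are found by search. The graph of $u_x$ is $O_x$, and a decision procedure for it is computable from $x$. Therefore
$$x\in I\iff O_x\in\mathrm{Spec}_X(\mathcal S),$$
which is the required reduction. □
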